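# OPTIMAL ALMOST COMPLETE RATES IN ROBUST REGRESSION FOR CENSORED MIXING DATA AND FUNCTIONAL REGRESSOR, WITH THE EXACT CONSTANT WHEN DEPENDENCE IS NEGLIGIBLE

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a robust regression function at a fixed point of a semi-metric space, from right censored observations with mixing coefficients $\alpha(n)=O(n^{-\nu})$. The model is Hölder in the covariate. The score is monotone in the parameter, of bounded variation, and constant beyond a follow-up horizon that is reached with positive probability. We determine the best almost complete (a.co.) rate for every $\nu>1$ and every small ball function $\phi$, and show that no estimator is a.co. consistent over the model when $\nu\le1$. Under the usual joint small ball condition, a median of local Kaplan-Meier M-estimators satisfies the a.co. bound of independent data as soon as $\nu\ge2$ and $n\phi(h)/\log n\to\infty$. When the dependence term of the rate is negligible and the conditional laws are continuous, we also find the exact constant.

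2010 Mathematics Subject Classification: 62G08, 62G20, 62N01.

Keywords and phrases: censored data, robust regression, functional data, strong mixing, almost complete convergence, lower bound, exact constant.

## Introduction

Robust regression describes the effect of a covariate $X$ on a response $T$ while limiting the influence of outlying responses. Collomb and Härdle [7] obtained strong rates for kernel M-estimators. For a functional covariate, a.co. rates were given by Azzedine et al. [3] under independence and by Attouch et al. [2] under strong mixing; see Ferraty and Vieu [9] for the general framework. Lemdani and Ould Saïd [12] considered censored responses.

Chaib and Sellami [6] combined censoring, dependence and a functional covariate. Let $\phi(h)$ be the probability that $X$ falls within distance $h$ of the point $x$, and let $b$ be the Hölder exponent. Their main theorem gives the bound

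$$O(h^b)+O\Big(\sqrt{\frac{\log n}{n\phi(h)}}\Big)\quad\text{a.co.}\tag{1}$$

It requires $\nu>4$, joint small ball probabilities $O(\phi^2(h))$, and $n\phi(h)$ of larger order than $n^{8/(\nu+4)}$. Local linear estimators of the functional mean regression were later studied by Leulmi et al. [14] under censoring, and by Matsuoka and Torrent [16] for complete data with $\nu>3$. The standard tool in this literature is the Fuk-Nagaev inequality (Rio [18]). Up to logarithms, its remainder is $n(n\phi(h))^{-(\nu+1)/2}$, which is not summable when $\nu<3$ or when $n\phi(h)$ grows slowly.

The closest work in method is that of Lovas and Tukora [15] on the median-of-means under strong mixing, which includes a Nadaraya-Watson estimator for uncensored data. For $\nu>1$ and a fixed tolerance, they bound the deviation probability by $O(n^{-\nu}\log^\nu n)$. Lerasle and Oliveira [13] had treated $\beta$- and $\varphi$-mixing data. We know of no result that identifies the best a.co. rate or constant, among all estimators, in the model of [6].

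In that model one observes $(X_i,Y_i,\delta_i)_{i\le n}$, where $Y_i=\min(T_i,C_i)$, $\delta_i=I(T_i\le C_i)$, and $X_i$ lies in a semi-metric space $(\mathcal E,d)$. Given a score $\rho$, the parameter $\theta_x$ is the zero in $t$ of

$$\Gamma(x,t)=E[\rho(T,t)\mid X=x].$$

We improve the main theorem of [6] in three steps, using new estimators. Throughout, we assume the follow-up and regularity conditions A2-A4 below.

1. Under the same joint small ball condition, (1) holds for all $\nu\ge2$ and all $h\to0$ with $n\phi(h)/\log n\to\infty$. The censoring may depend on the covariate.
2. For every $\nu>1$, with or without a joint small ball condition, we give an a.co. rate that no estimator can improve. For $\nu\le1$, a.co. consistency over the model is impossible.
3. When the dependence term is negligible and the conditional laws are continuous, we obtain upper and lower bounds whose ratio is arbitrarily close to one.

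The next section defines the estimators. The assumptions and results follow, and the proofs are collected after the conclusion.

## The Proposed Estimator

Fix a horizon $\tau$ and a compact interval $\Theta$. Every observation with $Y_i\ge\tau$ is recoded as $(Y_i,\delta_i)=(\tau,1)$. The pairs $(Y_i,\delta_i)$ then lie in

$$\mathcal Z=((-\infty,\tau)\times\{0,1\})\cup\{(\tau,1)\}.$$

For a law $H$ on $\mathcal Z$, write $Hf=\int f\,dH$ and put

$$R(s)=H(Y\ge s),\qquad \Lambda(ds)=\frac{H(ds,1)}{R(s)},\qquad S(y)=\prod_{s\le y}(1-\Lambda(ds))\quad(y<\tau),$$

with $0/0=0$ and $S(\tau)=0$. The law $F$ with survival function $S$ is the *product-limit law* of $H$. We write $S_-(s)=S(s-)$.

Suppose that $R(\tau)>0$. For bounded functions $g$ and $w$, let $Q(s)=\int_{(s,\tau]}g\,dF/S(s)$ for $s<\tau$, let $Q(\tau)=g(\tau)$, and set

$$f_w(y,\delta)=\delta\,w(y)(g-Q)(y)-\int_{(-\infty,y]}w\,(g-Q)\,d\Lambda.\tag{2}$$

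The choice $w=S_-/R$ gives the influence function of the Kaplan-Meier integral $Fg$. We denote it by $\xi_{H,g}$.

For a constant $\omega\ge1$, let $k=\lceil\omega\log n\rceil$, $M=\lfloor n/k\rfloor$ and $m=M-\lceil M/\log n\rceil$. We use the separated blocks

$$I_j=\{(j-1)M+1,\dots,(j-1)M+m\},\qquad j=1,\dots,k.$$

Put $K_i=K(d(x,X_i)/h)$. Let $\hat H_j$ be the law that gives $(Y_i,\delta_i)$, $i\in I_j$, a mass proportional to $K_i$. If all these weights vanish, take the point mass at $(\tau,1)$. The product-limit law $\hat F_j$ of $\hat H_j$ is the estimator of Beran [4] computed on block $j$. Define

$$\hat\Gamma_j(t)=\int\rho(y,t)\hat F_j(dy),\qquad \hat\theta_n=\inf\Big\{t\in\Theta:\sum_{j=1}^k\psi(\lambda_j\hat\Gamma_j(t))\le0\Big\},\tag{3}$$

with $\inf\emptyset=\max\Theta$. We use two versions of (3).

**The median estimator** $\hat\theta_n^{\rm med}$ has $\omega=1$, $\psi=\operatorname{sign}$, $\lambda_j=1$ and a deterministic bandwidth.

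**The sharp estimator** $\hat\theta_n^{\eta}$ depends on a tolerance $\eta\in(0,1]$, the Hölder parameters $b,L$ and a variance bound $\sigma^2>0$. Take $\omega=10/\eta$ and

$$K(y)=(1+\eta-y^b)I(0\le y<1),\qquad \lambda_j=\sqrt{\frac2\omega}\;\frac{\sum_{i\in I_j}K_i}{\sigma(\sum_{i\in I_j}K_i^2)^{1/2}}.$$

Let $\psi$ be the odd function equal to $-\log(1-y+y^2/2)$ on $[0,1]$ and to $\log2$ on $[1,\infty)$. It is bounded, continuous and nondecreasing, and

$$e^{\psi(y)}\le1+y+y^2/2\qquad(y\in\mathbb R).\tag{4}$$

To choose the bandwidth, let $\hat\beta_j>0$ solve

$$\sum_{i\in I_j}(\beta-Ld^b(x,X_i))_+^2=2\sigma^2/\omega.$$

Let $\hat\beta$ be the smallest integer power of $1+\eta$ that is at least $(1+\eta)\operatorname{median}_j\hat\beta_j$, and take $h=(\hat\beta/L)^{1/b}$. This estimator uses no knowledge of the law of $X$, the censoring law or the mixing rate.

The function $\psi$ is due to Catoni [5], and merging block estimates by M-estimation appears in Minsker [17]. The kernel and its calibration follow the optimal recovery approach to sup-norm estimation of Korostelev [11] and Donoho [8].

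## Assumptions and Main Results

The sequence $(X_i,Y_i,\delta_i)$ is strictly stationary. Its coefficient $\alpha(n)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over past and future events separated by $n$ steps. We write $W_n=O(u_n)$ a.co. if $\sum_nP(|W_n|>Au_n)<\infty$ for some $A$.

Put $d_u=d(x,u)$, $B(r)=\{u:d_u<r\}$ and $\phi(r)=P(X\in B(r))$. Let $N_x$ be a fixed ball centred at $x$, and let $H_u$ be the law of the recoded pair $(Y,\delta)$ given $X=u$. The letters $c,c'$ denote positive constants that may change from line to line.

**A1.** (i) $\phi(r)>0$ for all $r>0$.

(ii) For some $\kappa\in[0,1]$, $P(X_i\in B(r),X_j\in B(r))\le c\,\phi(r)^{1+\kappa}$ for all $i\ne j$ and $r>0$.

(iii) $\alpha(n)=O(n^{-\nu})$.

**A2.** $T$ and $C$ are independent given $X$, and $\inf_{u\in N_x}P(Y\ge\tau\mid X=u)>0$. For some $b>0$ and all $u\in N_x$,

$$\sup_{s\le\tau}|P(C\ge s\mid X=u)-P(C\ge s\mid X=x)|\le c\,d_u^b.$$

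**A3.** $\rho(y,\cdot)$ is nonincreasing. The functions $\rho(\cdot,t)$, $t\in\Theta$, are constant on $[\tau,\infty)$, and their sup norms and total variations are uniformly bounded.

**A4.** $\theta_x$ is interior to $\Theta$, and $\Gamma(x,\cdot)$ has derivative $-\gamma<0$ at $\theta_x$. For $u\in N_x$ and $t$ near $\theta_x$,

$$|\Gamma(u,t)-\Gamma(x,t)|\le Ld_u^b.$$

**A5.** $cI_{[0,1)}\le K\le c'I_{[0,1)}$.

With $z=z_n=n/\log n$, define

$$D_n(h)=\phi(h)^\kappa\min\{\phi(h)^{-(1+\kappa)/\nu},\,z^{1/(\nu+1)}\},$$

$$v_n(h)=\sqrt{\frac{(1+D_n(h))\log n}{n\phi(h)}},\qquad r_n=\inf_{h>0}\max\{h^b,v_n(h)\}.$$

Let $\beta_n$ be the positive solution of

$$n\,E(\beta_n-Ld_X^b)_+^2=2\sigma^2\log n.\tag{5}$$

For $n\ge3$, $v_n(h)$ is nonincreasing in $h$ and in $n$, and both $r_n$ and $\beta_n$ are nonincreasing and tend to zero. The exact constant requires two more assumptions.

**B1.** $H_u\to H_x$ in total variation as $d_u\to0$, and $H_x\xi_{H_x,g}^2\le\sigma^2$ for $g=\rho(\cdot,\theta_x)$.

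**B2.** $D_n(\bar h_n)\to0$, where $L\bar h_n^b=(1+\eta)^3\beta_n$.

**Remark 3.1.** A1(ii) is the condition of [6] when $\kappa=1$, and it always holds when $\kappa=0$. The Hölder condition in A2 is automatic when $C$ is independent of $(X,T)$. The positivity in A2 is a local form of the requirement in [6] that $\tau$ lie below both support endpoints. This local form, and the conditions on $\rho(\cdot,t)$ in A3, are not stated in [6], although its proofs also bound all censoring weights by their value at $\tau$. On the other hand, we need neither differentiability nor strict monotonicity of $\rho$. Huber and quantile scores are therefore covered when $\tau$ is far enough to the right of $\Theta$.

We begin with an expansion on one block. Let $\bar H=E[K_1H_{X_1}]/EK_1$, with product-limit law $\bar F$.

**Proposition 3.1.** *Assume* A1-A5 *with $\nu>1$. Let $h=h_n\to0$ be deterministic, with $v=v_n(h)\to0$. Then, for $g=\rho(\cdot,t)$,*

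$$\hat\Gamma_1(t)-\bar Fg=\hat H_1\xi_{\bar H,g}+o_P(v)=O_P(v),$$

*with probability bounds that do not depend on $t\in\Theta$.*

**Theorem 3.1.** *Under the assumptions of Proposition 3.1, there is a constant $A$ such that*

$$P\big(|\hat\theta_n^{\rm med}-\theta_x|>A(h^b+v_n(h))\big)=O(n^{-\nu}\log^{2\nu+1}n).$$

*Hence $\hat\theta_n^{\rm med}-\theta_x=O(h^b+v_n(h))$ a.co. If $\kappa>0$ and $\nu\ge1+1/\kappa$, then $D_n\le1$, and* (1) *holds whenever $h\to0$ and $n\phi(h)/\log n\to\infty$.*

The lower bounds perturb a reference model. Let $F^0$ be a lifetime law on $(-\infty,\tau]$ and $G^0$ a censoring law. Suppose that the law $H^0$ observed under independent censoring charges $(\tau,1)$. We call the pair *regular* if the following hold:

- $\Gamma^0(t)=F^0\rho(\cdot,t)$ vanishes at an interior point $\theta^0$ of $\Theta$, is $C^1$ near it, and has slope $-\gamma_0<0$ there.
- The function $\xi^0=\xi_{H^0,\rho(\cdot,\theta^0)}$ satisfies $\sigma_0^2=H^0(\xi^0)^2>0$.
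- Near $\theta^0$, the function $\dot\Gamma(t)=\sigma_0^{-2}\int\rho(y,t)\xi^0(y,1)F^0(dy)$ is Lipschitz, and differentiable except possibly at $\theta^0$.

The smoothness requirements hold if $\rho(y,\cdot)$ is $C^1$ with uniformly bounded derivative. They also hold for Huber and quantile scores if, below $\tau$, $F^0$ has a continuous density and $G^0$ is continuous.

**Theorem 3.2.** *Fix a score satisfying* A3 *and admitting a regular pair, a law $\mu$ satisfying* A1(i), *$\kappa\in[0,1]$ and $b,L,\nu>0$. Let $\mathcal P$ be the class of processes satisfying* A1-A4 *with $X\sim\mu$. Let $\tilde\theta_n$ be any sequence of estimators.*

(i) *Let $\nu>1$. With $h^b=2r_n$ and a kernel satisfying* A5, *$\hat\theta_n^{\rm med}-\theta_x=O(r_n)$ a.co. for every process in $\mathcal P$. If $0<u_n=o(r_n)$, there is a process in $\mathcal P$ such that*

$$\sum_nP(|\tilde\theta_n-\theta_x|>Au_n)=\infty\quad\text{for every }A>0.$$

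(ii) *Let $\nu\le1$. There are a process in $\mathcal P$ and $\varepsilon>0$ such that $\sum_nP(|\tilde\theta_n-\theta_x|>\varepsilon)=\infty$.*

**Theorem 3.3.** *Let $\eta\in(0,1]$.*

(i) *Under* A1-A4 *with $\nu>1$,* B1 *and* B2,

$$\sum_nP\big(|\hat\theta_n^\eta-\theta_x|>(1+\eta)^5\beta_n/\gamma\big)<\infty.$$

(ii) *Fix $\rho,\mu,b,L$ and a regular pair as in Theorem 3.2, and let $\sigma=(1+\eta)\sigma_0$. For any estimators $\tilde\theta_n$, there is an i.i.d. sequence with $X\sim\mu$, satisfying* A1-A4 *and* B1, *such that*

$$\sum_nP\big(|\tilde\theta_n-\theta_x|\ge(1+\eta)^{-5}\beta_n/\gamma\big)=\infty.$$

In each lower bound, the unfavourable process does not vary with $n$. Its censoring times are i.i.d. and independent of everything else.

**Remark 3.2.** Take $\kappa=1$ and $\nu>1$. If $\phi(h)\sim c_0h^a$ with $a>0$, then

$$r_n\asymp\Big(\frac{\log n}n\Big)^{\min\left\{\frac b{2b+a},\ \frac\nu{2\nu+2\min(1,a/b)}\right\}}.$$

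Thus the rate of independent data is attainable if and only if $\nu\ge\min(2,2b/a)$. At the corresponding bandwidth, the condition of [6] requires $\nu\ge4+4a/b$. When $\nu>\min(2,2b/a)$, B2 holds and

$$\beta_n\sim\left\{\frac{(b+a)(2b+a)\,\sigma^2L^{a/b}}{b^2c_0}\,\frac{\log n}n\right\}^{b/(2b+a)}.$$

If instead $\log\phi(h)\sim-c_0h^{-a}$, then $\beta_n\sim L(c_0/\log n)^{b/a}$. In this case B2 holds for every $\nu>1$ once $\eta$ is small.

## Conclusion

Under A1-A4, the optimal a.co. rate is governed by the factor $1+D_n(h)$, and $\nu>1$ is the exact threshold for a.co. consistency. Under B1 and B2, dependence leaves even the constant unchanged. The results concern a fixed point $x$ and known smoothness. We do not treat the limit law of our estimators, nor the exact constant when $D_n$ does not tend to zero.

## Auxiliary Results and Proofs

Let $\|f\|_V$ be the sup norm of $f$ plus its total variation. On $\mathcal Z$, the variations of $f(\cdot,0)$ and $f(\cdot,1)$ are added. The first lemma is a form of the Duhamel equation (Gill and Johansen [10]).

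**Lemma 4.1.** *Let $H$ and $H'$ give mass at least $c_0>0$ to $(\tau,1)$. Define $f_w$ from $(H,g)$ by* (2), *and let $w'=S'_-/R'$, where primes refer to $H'$.*

(i) *$Hf_w=0$ for every bounded $w$, and $F'g-Fg=(H'-H)f_{w'}$.*

(ii) *$\|f_w\|_\infty\le c\|g\|_\infty\|w\|_\infty$, $\|f_w\|_V\le c\|g\|_V\|w\|_V$ and $\|w'\|_V\le c$, where $c$ depends only on $c_0$.*

(iii) *If $H_n\to H$ in total variation and $g_n\to g$ boundedly $F$-a.e., then $H\xi_{H_n,g_n}^2\to H\xi_{H,g}^2$.*

**Proof.** From $d(SQ)=-gS_-d\Lambda$ and $dS=-S_-d\Lambda$, we get $dQ=-(g-Q)d\Lambda$. Hence

$$d(S'Q)=-S'_-(g-Q)\,d\Lambda-QS'_-\,d\Lambda'.$$

The integral of the left side over $(-\infty,\tau]$ is $-Fg$. Since $F'g=\int gS'_-d\Lambda'$,

$$F'g-Fg=\int S'_-(g-Q)\,d(\Lambda'-\Lambda).$$

By Fubini's theorem, $H'f_w=\int w(g-Q)R'\,d(\Lambda'-\Lambda)$, which vanishes when $H'=H$. This proves (i).

Part (ii) holds because $\Lambda$ has mass at most $1/c_0$, $|Q|\le\|g\|_\infty$ and $|dQ|\le2\|g\|_\infty d\Lambda$, while $S'_-$ and $1/R'$ are bounded and monotone.

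In (iii), $R_n\to R$ uniformly and $\Lambda_n\to\Lambda$ in total variation. Parts (i) and (ii), applied to indicators, give $S_n\to S$ uniformly. Thus $F_n\to F$ in total variation. Since $S(\tau-)>0$, also $Q_n\to Q$ uniformly. Both $\Lambda$ and $H(\cdot,1)$ are absolutely continuous with respect to $F$, so $\xi_{H_n,g_n}\to\xi_{H,g}$ boundedly $H$-a.e. □

The next lemma controls the bias.

**Lemma 4.2.** *Under* A1(i), A2, A3 *and* A5, *for small $h$, $t\in\Theta$ and $g=\rho(\cdot,t)$,*

$$\Big|\bar Fg-\frac{E[K_1\Gamma(X_1,t)]}{EK_1}\Big|\le c\,h^b\sup_{u\in B(h)}\|H_u-\bar H\|_{TV}.$$

**Proof.** By conditional independence, the product-limit law $F_u$ of $H_u$ is the law of $\min(T,\tau)$ given $X=u$. So $F_ug=\Gamma(u,t)$. The corresponding weight is $w_u(s)=1/P(C\ge s\mid X=u)$, and A2 gives $\|w_u-w_x\|_\infty\le cd_u^b$.

Define $f_w$ from $(\bar H,g)$, and write $E_K[\cdot]=E[K_1\,\cdot\,]/EK_1$. We have $E_KH_{X_1}=\bar H$, and $\bar Hf_w=0$ for every bounded $w$. Lemma 4.1(i) therefore gives

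$$E_KF_{X_1}g-\bar Fg=E_K[H_{X_1}f_{w_{X_1}}]=E_K[(H_{X_1}-\bar H)f_{w_{X_1}-w_x}].$$

Lemma 4.1(ii) completes the proof. □

**Lemma 4.3.** *Assume* A1 *with $\nu>1$, and write $\phi=\phi(h_n)$, $D=D_n(h_n)$. Let $\zeta_i=\zeta^{(n)}(X_i,Y_i,\delta_i)$ be bounded by a fixed constant and vanish unless $X_i\in B(h_n)$. Put $W=\sum_{i\le m}(\zeta_i-E\zeta_i)$.*

(i) *$W=O_P(\sqrt{m\phi(1+D)})$, with probability bounds uniform over such functions.*

(ii) *If $D\to0$, $V_n\ge c\phi$ and $E\zeta_1^2\le(1+o(1))V_n$, then $W/\sqrt{mV_n}$ is tight. Each of its limit laws has mean zero and variance at most one.*

**Proof.** By A1(ii) and the covariance inequality for bounded variables,

$$|\operatorname{cov}(\zeta_1,\zeta_{1+l})|\le c\min(\phi^{1+\kappa},l^{-\nu}).$$

For $A\ge1$, the sum of these bounds over $l\le Az^{1/(\nu+1)}$ is at most $cA\phi D$. Thus a sum of $p\le Az^{1/(\nu+1)}$ consecutive terms has variance at most

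$$p\,(E\zeta_1^2+cA\phi D).\tag{6}$$

Let $\ell'=\lceil Az^{1/(\nu+1)}\rceil$ and $\ell\ge\ell'$. Cut $\{1,\dots,m\}$ into pieces of lengths $\ell,\ell',\ell,\ell',\dots$, the last one possibly shorter. Write $W=W'+W''$ for the sums over odd and even pieces.

We use the inequality of Volkonskii and Rozanov [20]. If $U_1,\dots,U_p$ have modulus at most one and depend on successive groups of observations at distance at least $\ell'$, then

$$\Big|E\prod U_i-\prod EU_i\Big|\le16(p-1)\alpha(\ell').$$

Consequently, the characteristic functions of $W'$ and $W''$ differ from those obtained with independent pieces by at most $cm(\ell')^{-\nu-1}\le cA^{-\nu-1}$.

For (i), take $\ell=\ell'$. By the truncation inequality and (6),

$$P(|W'|>y)\le\frac y2\int_{-2/y}^{2/y}(1-\operatorname{Re}Ee^{itW'})\,dt\le\frac{cAm\phi(1+D)}{y^2}+cA^{-\nu-1}.$$

The same bound holds for $W''$. Choose $A$ large, and then $y$.

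For (ii), choose integers $A=A_n\to\infty$ with $A^2D\to0$, and take $\ell=A\ell'$. The even pieces have total length at most $m/A$. By (6), the characteristic function of $W''/\sqrt{mV_n}$ tends to one, so this term is negligible. The sum of independent copies of the odd pieces, divided by $\sqrt{mV_n}$, is centred with variance at most $1+o(1)$. Its limit laws are therefore centred with variance at most one. By Lévy's theorem, $W'/\sqrt{mV_n}$ has the same limit laws. □

**Proof of Proposition 3.1.** Put $\Delta=\hat H_1-\bar H$. We have $EK_1\asymp\phi$ and $m\phi(1+D)\asymp(m\phi v)^2$. Lemma 4.3(i) gives

$$\sum_{i\le m}K_i^p=mEK_1^p\,(1+O_P(v)),\qquad p=1,2.\tag{7}$$

Applied to the centred variables $K_i(f(Y_i,\delta_i)-\bar Hf)$, it also gives $\Delta f=O_P(v)$, with probability bounds uniform over deterministic $|f|\le1$. In particular, with probability tending to one, $\hat H_1$ and $\bar H$ both give $(\tau,1)$ a mass at least some fixed $c_0>0$.

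Let $J\ge1$ be a deterministic integer. Cut each of the two lines of $\mathcal Z$ at the points where its cumulative $\bar H$-mass reaches a multiple of $1/J$. This gives at most $6J$ cells $I$, each a single point or an interval of $\bar H$-mass at most $1/J$. Put $\|\Delta\|_J^2=\sum_I\Delta(I)^2$.

We use random signs, as in Rio [18]. For independent fair signs $\epsilon_I$, the Paley-Zygmund inequality gives

$$P\Big(\Big|\sum_I\epsilon_I\Delta(I)\Big|\ge\tfrac12\|\Delta\|_J\ \Big|\ \text{data}\Big)\ge\tfrac3{16}.$$

Hence $P(\|\Delta\|_J>2y)\le\frac{16}3\sup_{|f|\le1}P(|\Delta f|>y)$. So $\|\Delta\|_J=O_P(v)$, whatever the choice of $J$.

Suppose that $\|f\|_V\le1$ and $\|f\|_\infty\le\varepsilon$. The oscillations $o_I$ of $f$ on the cells vanish on single points, and satisfy $\sum o_I\le1$ and $\sum o_I^2\le2\varepsilon$. Therefore, simultaneously for all such $f$,

$$|\Delta f|\le\varepsilon\sum_I|\Delta(I)|+\sum_Io_I\big(2\bar H(I)+|\Delta(I)|\big)\le\big(\varepsilon\sqrt{6J}+\sqrt{2\varepsilon}\big)\|\Delta\|_J+\frac2J.\tag{8}$$

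With $\varepsilon=1$ and $J=\lceil v^{-2/3}\rceil$, the right side is $O_P(v^{2/3})$. This bounds $\|\hat R_1-\bar R\|_\infty$ up to a constant. By Lemma 4.1 applied to indicators, it also bounds $\|\hat S_1-\bar S\|_\infty$. The weights $\hat w$ and $\bar w$ of $\hat H_1$ and $\bar H$ thus satisfy $\|\hat w-\bar w\|_\infty=O_P(v^{2/3})$.

Lemma 4.1(i) now gives

$$\hat\Gamma_1(t)-\bar Fg=\Delta\xi_{\bar H,g}+\Delta f_{\hat w-\bar w}.$$

The first term equals $\hat H_1\xi_{\bar H,g}$ and is $O_P(v)$. With probability tending to one, a fixed multiple of $f_{\hat w-\bar w}$ satisfies the conditions of (8) with $\varepsilon=v^{3/5}$. Taking $J=\lceil v^{-16/15}\rceil$ shows that the second term is $O_P(v^{16/15})$. All the bounds depend on $g$ only through $\|g\|_V$. □

**Lemma 4.4.** *Assume* A1(iii). *Let $Z_j$ be the same function of block $I_j$ for each $j$, with values in a set of fixed cardinality $p$. The law of $(Z_1,\dots,Z_k)$ is within $O(n^{-\nu}\log^{2\nu+1}n)$, in total variation, of that of $k$ independent copies of $Z_1$.*

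*In particular, if the $Z_j$ are indicators with $EZ_1\le e^{-2\nu}/4$, then $P(\sum Z_j\ge k/2)=O(n^{-\nu}\log^{2\nu+1}n)$.*

**Proof.** For each value $y$,

$$E\,|P(Z_j=y\mid Z_1,\dots,Z_{j-1})-P(Z_j=y)|\le2\alpha(M-m).$$

Summing over $y$ and $j$ bounds the distance by $2pk\,\alpha(M-m)$, and $M-m\asymp n/\log^2n$. For independent indicators, the last probability is at most $2^k(EZ_1)^{k/2}\le n^{-\nu}$. □

**Proof of Theorem 3.1.** Let $t_\pm=\theta_x\pm A(h^b+v)$. By A4 and Lemma 4.2, for $A$ large and then $n$ large,

$$\bar F\rho(\cdot,t_+)\le-\tfrac12\gamma A(h^b+v)+ch^b\le-\tfrac14\gamma Av.$$

By Proposition 3.1, we can fix $A$ so that $P(\hat\Gamma_1(t_+)\ge0)\le e^{-2\nu}/4$ for large $n$. If $\hat\theta_n^{\rm med}>t_+$, then $\hat\Gamma_j(t_+)\ge0$ for at least $k/2$ blocks, and Lemma 4.4 applies. Since the sum in (3) is nonincreasing in $t$, the event $\hat\theta_n^{\rm med}<t_-$ is treated symmetrically. □

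We turn to the lower bounds. Given a regular pair, put

$$F^\varepsilon(dy)=\big(1+\varepsilon\,\xi^0(y,1)/\sigma_0^2\big)F^0(dy).$$

**Lemma 4.5.** *For small $|\varepsilon|$, $F^\varepsilon$ is a probability law. Censored by $G^0$, it gives the observed law $H^\varepsilon=(1+\varepsilon\xi^0/\sigma_0^2)H^0$. Moreover, $\dot\Gamma(\theta^0)=1$. The function $\Gamma^0+\varepsilon\dot\Gamma$ has a unique zero $\theta^\varepsilon$, at which it has derivative $-\gamma_0+o(1)$, and*

$$\theta^\varepsilon-\theta^{\varepsilon'}=(1+o(1))(\varepsilon-\varepsilon')/\gamma_0\qquad(\varepsilon,\varepsilon'\to0).$$

**Proof.** Fubini's theorem in (2) gives

$$\int_{(y,\tau]}\xi^0(s,1)F^0(ds)=S^0(y)\,\xi^0(y,0).$$

Letting $y\to-\infty$ shows that $F^\varepsilon$ has mass one. The formula for $H^\varepsilon$ follows from $H^\varepsilon(dy,1)=G^0([y,\infty))F^\varepsilon(dy)$ and $H^\varepsilon(dy,0)=F^\varepsilon((y,\tau])G^0(dy)$.

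The laws $H^\varepsilon$ and $H^0$ have the same weight $S_-/R$. So Lemma 4.1(i) gives $\varepsilon\dot\Gamma(\theta^0)=(H^\varepsilon-H^0)\xi^0=\varepsilon$.

The function $\Gamma^0+\varepsilon\dot\Gamma$ is nonincreasing and equals $\varepsilon$ at $\theta^0$. Its difference quotients tend to $-\gamma_0$ as $\varepsilon\to0$ and the arguments tend to $\theta^0$. Its value at $\theta^{\varepsilon'}$ is $(\varepsilon-\varepsilon')\dot\Gamma(\theta^{\varepsilon'})$. These facts give the existence and uniqueness of the zero and the expansion. The derivative exists at $\theta^\varepsilon$ because $\theta^\varepsilon\ne\theta^0$ when $\varepsilon\ne0$. □

To obtain a single unfavourable process, we randomize over infinitely many scales, an idea used by Antos et al. [1]. Write $\|P\wedge P'\|=\int\min(dP,dP')$, and let $P^n$ be the law of the first $n$ observations.

**Lemma 4.6.** *Let $P_e$, $e\in\{-1,1\}^{\mathbb N}$, be a measurable family of processes with parameters $\theta_e$. Let $\mathcal N_j$ be disjoint finite sets of sample sizes. Suppose that, whenever $e$ and $e'$ differ only at coordinate $j$,*

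$$|\theta_e-\theta_{e'}|\ge2s_j,\qquad\sum_{n\in\mathcal N_j}\|P_e^n\wedge P_{e'}^n\|\ge2.$$

*Then, for any estimators, some $e$ satisfies $\sum_j\sum_{n\in\mathcal N_j}P_e(|\tilde\theta_n-\theta_e|\ge s_j)=\infty$.*

**Proof.** Call the inner sum $\Sigma_j(e)$. The events $|\tilde\theta_n-\theta_e|<s_j$ and $|\tilde\theta_n-\theta_{e'}|<s_j$ are disjoint, so $\Sigma_j(e)+\Sigma_j(e')\ge2$. For uniformly random $e$, the event $\Sigma_j(e)\ge1$ thus has probability at least $1/2$. By the reverse Fatou lemma, it occurs for infinitely many $j$ with probability at least $1/2$. □

**Lemma 4.7.** *In the setting of Theorem* 3.3(ii), *every infinite set of positive integers contains a sequence with $N_{j+1}>2N_j$ that has the following property. For any estimators, some i.i.d. sequence with $X\sim\mu$, satisfying* A1-A4 *and* B1, *has*

$$\sum_j\ \sum_{N_j\le n\le(1+\eta)N_j}P\big(|\tilde\theta_n-\theta_x|\ge(1+\eta)^{-5}\beta_{N_j}/\gamma\big)=\infty.$$

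**Proof.** Choose $N_1$ large and all the ratios $\beta_{N_{j+1}}/\beta_{N_j}$ small. Put

$$g_j(u)=\min\{(\beta_{N_j}-Ld_u^b)_+,\ \beta_{N_j}-\beta_{N_{j+1}}\},\qquad f_e=(1+\eta)^{-3}\sum_je_jg_j.$$

Under $P_e$, let $X\sim\mu$, let $T$ have law $F^{f_e(u)}$ given $X=u$, and let $C\sim G^0$ be independent of $(X,T)$.

As functions of $Ld_u^b$, the $g_j$ vary on non-overlapping intervals. Hence $|f_e|\le\beta_{N_1}$ and $|f_e(u)-f_e(x)|\le(1+\eta)^{-3}Ld_u^b$. For $N_1$ large, Lemmas 4.5 and 4.1(iii) give A2, A4 and B1, with $\gamma\ge\gamma_0/(1+\eta)$. A1 follows from independence. By Lemma 4.5, changing $e_j$ moves $\theta_x$ by at least $2(1+\eta)^{-4}\beta_{N_j}/\gamma_0$.

Write $N=N_j$. Let $\bar f$ and $\bar P$ be obtained by setting $e_j=0$. The two laws of one observation have densities $1\pm\zeta$ with respect to $\bar P$, where

$$\zeta=\frac{(1+\eta)^{-3}g_j(X)\,\xi^0}{\sigma_0^2+\bar f(X)\,\xi^0}.$$

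We have $\bar E\zeta=0$ and $\|\zeta\|_\infty\le c\beta_N$. For $N_1$ large, (5) gives

$$\bar E\zeta^2\le(1+\eta)^{-5}\sigma_0^{-2}Eg_j^2(X)\le2(1+\eta)^{-3}\frac{\log N}N.$$

Use $\log(1+y)\ge y-y^2/2-|y|^3$ for $|y|\le1/2$, and then Jensen's inequality. For $n\le(1+\eta)N$ and $N_1$ large,

$$\|P_e^n\wedge P_{e'}^n\|\ge\exp\Big\{-\sqrt{n\bar E\zeta^2}-\big(\tfrac12+\|\zeta\|_\infty\big)n\bar E\zeta^2\Big\}\ge N^{-1/(1+\eta)}.$$

The sum over $N\le n\le(1+\eta)N$ exceeds 2, so Lemma 4.6 applies. □

**Proof of Theorem 3.2.** Since $v_n$ is nonincreasing, $h^b=2r_n$ implies $v_n(h)\le2r_n$. The upper bound thus follows from Theorem 3.1.

*Step 1: processes with long stretches.* The construction is in the spirit of the chains with long holding times in Rio [18]. Take integers $\ell_j\ge1$ and numbers $\pi_j\ge0$, $j\ge1$, with $\sum\pi_j\ell_j\le1/2$, and put $\ell_0=1$. Let $(J_i)_{i\in\mathbb Z}$ be i.i.d., equal to $j\ge1$ with probability $\pi_j$ and to $0$ otherwise.

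Index $i$ starts a *stretch* $\{i,\dots,i+\ell_{J_i}-1\}$ of type $J_i$. Almost surely, each time is covered by finitely many stretches. Assign it to the one that started first. The probability $p_j$ that a given time is assigned to a stretch of type $j\ge1$ satisfies

$$\pi_j\ell_j/2\le p_j\le\pi_j\ell_j.\tag{9}$$

Indeed, there are $\ell_j$ possible starting points, and for each of them an earlier stretch covers the given time with probability at most $1/2$.

Stretches may carry signs, drawn independently given their types. Each observation is generated from the type and sign of its stretch, using fresh independent randomness. The censoring times are i.i.d. with law $G^0$. The resulting process is stationary.

Resample all the variables with index $i\le0$. The observations from time $l\ge1$ onwards are unchanged, unless an old or a new stretch with such an index covers $l$. Hence

$$\alpha(l)\le2\sum_{j:\ell_j>l}\pi_j\ell_j.\tag{10}$$

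*Step 2: proof of* (ii). Take $\ell_j=2^j$ and $\pi_j=c2^{-j(\nu+1)}$ with $c$ small. Then (10) gives A1(iii). Let the $X_i$ be i.i.d. with law $\mu$, independent of everything else. Draw $T$ from $F^0$ at times of type $j\ge1$, and from $F^\varepsilon$ at times of type 0.

The conditional law of $T$ is $F^{p_0\varepsilon}$, where $p_0=1-\sum_{j\ge1}p_j\ge1/2$. Taking $\varepsilon=0$ and a small $\varepsilon>0$ gives two processes in $\mathcal P$ with different parameters.

Choose $j$ with $2n<2^j\le4n$. With probability at least $1-(1-\pi_j)^n\ge c'n^{-\nu}$, a stretch of type $j$ starts before time 1 and covers $\{1,\dots,n\}$. On this event, the sample has the same law under both processes. For a tolerance smaller than half the distance between the parameters, the two error probabilities therefore sum to at least $c'n^{-\nu}$. This is not summable when $\nu\le1$.

*Step 3: two cases for* (i). For a sample size $N$, write $z=z_N$, $r=r_N$, $h=(r/2)^{1/b}$, $\phi=\phi(h)$ and

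$$\ell=\big\lfloor\min\{\phi^{-(1+\kappa)/\nu},z^{1/(\nu+1)}\}\big\rfloor\ge1.$$

The definition of $r_N$ gives $v_N(h)\ge r$. So one of the following holds for infinitely many $N$:

$$\text{(I)}\quad r^2\le\frac2{z\phi},\qquad\qquad\text{(II)}\quad r^2\le\frac{4\phi^{\kappa-1}\ell}z.$$

In case (I), put $\beta=r\min(L/2,\sigma)$ with $\sigma=2\sigma_0$. Then $E(\beta-Ld_X^b)_+^2\le\beta^2\phi\le2\sigma^2/z$, so $\beta_N\ge\beta$. Since $r_N\ge r_n$ for $n\ge N$, Lemma 4.7 with $\eta=1$ proves the claim.

*Step 4: case* (II). For $N$ satisfying (II), define

$$\varepsilon=\tfrac12(\ell^{\nu+1}/z)^{1/2}\le\tfrac12,\qquad w=\frac r{4\varepsilon},\qquad q=w\phi\ell^\nu.$$

Then

$$w^2\le\phi^{\kappa-1}\ell^{-\nu},\qquad q^2\le\phi^{1+\kappa}\ell^\nu\le1.\tag{11}$$

Also $w\le2^\nu$ for large $N$. If the minimum defining $\ell$ is its first term, this follows from (11). Otherwise $\varepsilon$ is bounded below, while $r\to0$.

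Put $c_j=2^{-j-\nu-3}$. Choose large $N_j$ satisfying (II), with $N_{j+1}>2N_j$ and $u_n\le c_jr_n/j$ for all $n\ge N_j$. Index the above quantities by $j$, and apply Step 1 with $\pi_j=c_j\ell_j^{-\nu-1}$. By (10), $\alpha(l)\le l^{-\nu}$. By (9), the numbers $a_j=p_jq_j/\phi_j$ satisfy

$$c_jw_j/2\le a_j\le c_jw_j,\qquad\sum_ja_j\le1/8.$$

Under $P_e$, a stretch of type $j\ge1$ carries a sign $\varsigma\in\{-1,1\}$ with mean $e_j\varepsilon_j$. Each time assigned to it is a *hit* with probability $q_j$. Fix a small $\varepsilon_*>0$ and put $g_j(u)=(1-d_u^b/h_j^b)_+$.

- At a hit, draw $X$ from $\mu(\cdot\mid B(h_j))$, and then $T$ from $F^{\varepsilon_*\varsigma g_j(X)}$.
- At every other time, draw $(X,T)$ from $\mu_0\otimes F^0$, where

$$\mu_0=\frac{1-\sum_ja_jI_{B(h_j)}}{1-\sum_ja_j\phi_j}\,\mu\le2\mu.$$

The marginal law of $X$ is then $\mu$.

We check A1(ii). Given all the types, the $X_i$ are independent. At a time of type $j$, $X$ falls in $B(s)$ with probability at most $2\phi(s)+q_j\min(1,\phi(s)/\phi_j)$, where the last term is absent for $j=0$. By (9) and (11), $p_jq_j^2\le c_j\phi_j^{1+\kappa}$. The Cauchy-Schwarz inequality then gives, for $i\ne i'$,

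$$P(X_i,X_{i'}\in B(s))\le8\phi(s)^2+2\sum_jc_j\phi_j^{1+\kappa}\min(1,\phi(s)/\phi_j)^2\le9\phi(s)^{1+\kappa}.$$

The law of $T$ given $X=u$ is $F^{f_e(u)}$, where

$$f_e=\varepsilon_*\sum_je_ja_j\varepsilon_jg_j,\qquad c_jr_{N_j}/8\le a_j\varepsilon_j\le c_jr_{N_j}/4.$$

Since $h_j^b=r_{N_j}/2$, we have $|f_e(u)-f_e(x)|\le\varepsilon_*d_u^b$. For $\varepsilon_*$ small, Lemma 4.5 shows that $P_e\in\mathcal P$. It also shows that changing $e_j$ moves $\theta_x$ by at least $2s_j$, where $s_j=c\,c_jr_{N_j}$. Note that $s_j\ge c\,j\,u_n$ for $n\ge N_j$.

Finally, let $N_j\le n\le2N_j$. The coordinate $e_j$ affects the sample only through the signs of stretches of type $j$ that meet $\{1,\dots,n\}$. Their expected number is at most $3N_j\pi_j$. Each sign contributes at most $4\varepsilon_j^2$ to the Kullback-Leibler divergence. Thus

$$\mathrm{KL}(P_e^n,P_{e'}^n)\le12N_j\pi_j\varepsilon_j^2=3c_j\log N_j\le\tfrac12\log N_j.$$

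The inequality $\|P\wedge P'\|\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Tsybakov [19], Lemma 2.6) gives $\|P_e^n\wedge P_{e'}^n\|\ge\frac12N_j^{-1/2}$. The sum over $N_j\le n\le2N_j$ exceeds 2, so Lemma 4.6 applies. For each $A$, we have $s_j>Au_n$ on all but finitely many of these ranges, which proves (i). □

**Proof of Theorem 3.3.** Part (ii) follows from Lemma 4.7, because $\beta_n$ is nonincreasing.

For (i), note that $\min(D_n(h),1)$ is nondecreasing in $h$. So B2 gives $D_n(h)\to0$ uniformly in $h\le\bar h_n$. Recall also that $m/z\to1/\omega$.

*Step 1: a deterministic bandwidth.* Replace $\hat\beta$ by a deterministic $\beta\in[\beta_n,(1+\eta)^3\beta_n]$, and let $Lh^b=\beta$. On $B(h)$ we have $\beta K_1=(1+\eta)\beta-Ld_{X_1}^b$. Hence, by (5),

$$\beta^2EK_1^2\ge(1+\eta)^2E(\beta-Ld_X^b)_+^2\ge2(1+\eta)^2\sigma^2/z.\tag{12}$$

In particular, $z\phi(h)\to\infty$ and $v=v_n(h)\to0$. Put

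$$s_n^2=\frac{\sigma^2EK_1^2}{m(EK_1)^2}\asymp v^2,\qquad y_0=\sqrt{2/\omega},\qquad y_1=(1+\eta/2)y_0.$$

Let $t_+=\theta_x+(1+2\eta)\beta/\gamma$ and $g=\rho(\cdot,t_+)$. By B1, the bound in Lemma 4.2 is $o(\beta)$. Using A4 and then (12), we get for large $n$

$$\bar Fg\le-\beta\frac{EK_1^2}{EK_1}-\eta\beta+o(\beta)\le-y_1s_n.$$

Since $\rho(y,\cdot)$ is monotone and $\Gamma(x,\cdot)$ is continuous at $\theta_x$, we have $g\to\rho(\cdot,\theta_x)$ $F_x$-a.e. By B1 and Lemma 4.1(iii), the centred variables $\zeta_i=K_i\xi_{\bar H,g}(Y_i,\delta_i)$ satisfy $E\zeta_1^2\le(1+o(1))\sigma^2EK_1^2$. By (7), $\lambda_1s_n\to y_0$ in probability. Proposition 3.1 therefore gives

$$\lambda_1\hat\Gamma_1(t_+)\le y_0(W_n-y_1)+o_P(1),\qquad W_n=\frac{\sum_{i\le m}\zeta_i}{\sigma\sqrt{mEK_1^2}}.$$

By Lemma 4.3(ii), $W_n$ is tight, and its limit laws are centred with variance at most one. The function $e^\psi$ is bounded, continuous and nondecreasing. We may thus pass to these limits and apply (4):

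$$\limsup_nEe^{\psi(\lambda_1\hat\Gamma_1(t_+))}\le1-y_0y_1+\frac{y_0^2(1+y_1^2)}2=1-\frac{1+\eta-y_1^2}\omega\le1-\frac{1+0.55\eta}\omega.$$

The last inequality uses $\omega=10/\eta$, which gives $y_1^2\le0.45\eta$.

Let $Z_j$ be $\psi(\lambda_j\hat\Gamma_j(t_+))$ rounded up to a multiple of $\eta/(40\omega)$. It takes a fixed finite number of values, and $Ee^{Z_1}\le e^{-(1+\eta/2)/\omega}$ for large $n$. By Lemma 4.4 and Markov's inequality,

$$P(\hat\theta_n>t_+)\le P\Big(\sum_jZ_j\ge0\Big)\le n^{-1-\eta/2}+O(n^{-\nu}\log^{2\nu+1}n).$$

The lower deviation is symmetric. Since $(1+2\eta)\beta\le(1+\eta)^5\beta_n$, the claim holds for each such deterministic sequence $\beta$.

*Step 2: the selected bandwidth.* Let $U(\beta)=\sum_{i\le m}(\beta-Ld_{X_i}^b)_+^2$. By (7) and (12), applied with $Lh^b=\beta_n$,

$$U((1+\eta)\beta_n)\ge\beta_n^2\sum_{i\le m}K_i^2\ge(1+o_P(1))(1+\eta)^2\,\frac{2\sigma^2}\omega.$$

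Now let $\beta'=\beta_n/(1+\eta)$ and $L(h')^b=\beta'$. Equation (5) gives

$$EU(\beta')\le(1+o(1))(1+\eta)^{-2}\,\frac{2\sigma^2}\omega,\qquad\phi(h')(\beta_n-\beta')^2\le\frac{2\sigma^2}z.$$

By Lemma 4.3(i), $U(\beta')-EU(\beta')=O_P(\beta_n^2\sqrt{m\phi(h')})=O_P(\beta_n)$.

Thus $\hat\beta_1\in[\beta_n/(1+\eta),(1+\eta)\beta_n]$ with probability tending to one. By Lemma 4.4, the median of the $\hat\beta_j$ lies in this interval outside events with summable probabilities. In that case $\hat\beta$ is one of the at most four powers of $1+\eta$ in $[\beta_n,(1+\eta)^3\beta_n]$. Applying Step 1 to each of these deterministic sequences completes the proof. □
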